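\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{The Price of a Mean Order in\\ Distributed-Order Optimal Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A distributed-order derivative averages Caputo derivatives against a weight $\psi$. At each instant, and along each smooth scalar trajectory, it equals a derivative of one intermediate order. We ask whether a single piecewise constant order $\alpha(t)$, the same for all trajectories, can take the place of $\psi$ in an optimal control problem. Let $\beta_0<\beta$ be the extreme points of the support of the continuous weight $\psi$. We prove that an order matching the step responses of the system within $\eps$ spends a time at most $\eps^{\ln(\beta/\gamma)-o(1)}$ below any level $\gamma\in(0,\beta)$. To a model linear-quadratic problem of finite value, such an order assigns a value of at least $\eps^{-\ln(\beta/\beta_0)+o(1)}$, or more than any power of $1/\eps$ if $\beta_0=0$. When the support is an interval contained in $(0,1)$, a nested feedback construction shows that the second exponent is exact, and so is the first for $\gamma>\beta_0$. For nonlinear problems with Lipschitz dynamics and a compact control set, the optimal values converge, as $\eps\to0$, to the value of a problem in which steering is free of charge.
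\end{abstract}

\noindent\textbf{Keywords:} distributed-order fractional calculus; variable order; optimal value; Green function; sharp exponent.

\noindent\textbf{MSC:} 26A33; 49J45; 49N10.

\section{Introduction}

There are two common ways of letting a fractional model use more than one order. One may average over the orders, as proposed by Caputo \cite{Caputo}, or one may let the order change in time. Lorenzo and Hartley \cite{LH} developed the two notions side by side. For the first, a calculus of variations is available \cite{AM}, and Nda\"{\i}rou and Torres \cite{NT1,NT2} gave optimality conditions of Pontryagin type.

The sensitivity analysis in \cite{NT1,NT2} suggests a link between the two notions. There, the mean value theorem for integrals is used to replace the distributed derivative by a derivative of one order $\bar\alpha$, which is afterwards handled as a constant. In fact $\bar\alpha$ depends on the instant and on the trajectory. This leads to our question. \emph{If one time-dependent order is fitted to the whole control system, with accuracy $\eps$, what happens to the optimal value?} We answer it for piecewise constant orders. An accurate fit forces a large error in the optimal value of a simple linear-quadratic problem. When the support of the weight is an interval $[\beta_0,\beta]\subset(0,1)$, the least possible error is
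\[
\eps^{-\ln(\beta/\beta_0)+o(1)}\qquad(\eps\to0).
\]

The closest earlier results known to us are of two kinds. Equations of piecewise constant order are solved in \cite{US,KSSV}. The authors of \cite{KSSV} point out that their constants blow up with the number of jumps, whereas we need estimates that do not depend on this number. In probability, Franke \cite{Franke} and, for regime-switching processes, Sandri\'c \cite{Sandric} showed that a jump process with periodic index has a scaling limit governed by the smallest index, provided this index is attained on a set of positive measure. Thus the dominance of low orders is a known effect. These works do not treat control problems, nor do they ask how rare the low orders must be if a prescribed mixture is to emerge. That sets of vanishing measure can leave a term in a limit equation is familiar from \cite{CM}.

We borrow three further ideas: the Ikeda--Watanabe formula for exit distributions \cite{IW}, Doeblin's minorization, and the greedy balancing of several counters, as in \cite{Tijdeman}. The versions needed here are proved without probability theory.

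Section~\ref{sec:pre} collects definitions and known facts. The results are in Section~\ref{sec:main}. After estimates for the solution operator, we bound the time that an accurate order can spend at low values (Theorem~\ref{thm:time}) and deduce that the optimal value blows up (Corollary~\ref{cor:blow}). Theorem~\ref{thm:sharp} shows that the exponents are exact for interval supports inside $(0,1)$. Theorem~\ref{thm:free} treats nonlinear problems with a compact control set. Section~\ref{sec:end} lists what remains open.

\section{Preliminaries}\label{sec:pre}

We work on $[0,T]$. The supremum norm is $\|\cdot\|$, the $L^q(0,T)$ norm is $\|\cdot\|_q$, and $|A|$ is the Lebesgue measure of $A$. We write $I^\gamma$ for the left Riemann--Liouville integral and $D^\gamma$ for the left Caputo derivative \cite{SKM}. For $r>0$ and $0\le\gamma\le1$, put
\[
k_\gamma(r)=\frac{r^{-\gamma}}{\Gamma(1-\gamma)},\qquad
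\pi_\gamma(r)=-k_\gamma'(r)=\frac{\gamma(1-\gamma)}{\Gamma(2-\gamma)}\,r^{-1-\gamma}.
\]
We often use that $1/2\le\Gamma\le1$ on $[1,2]$.

As in \cite{NT1}, the weight $\psi\ge0$ is continuous on $[0,1]$. Dividing the state equation by a constant, we assume $\int_0^1\psi=1$. Throughout,
\[
\beta_0=\min\operatorname{supp}\psi,\qquad
\beta=\max\operatorname{supp}\psi,\qquad
k=\int_0^1\psi(\gamma)k_\gamma\,d\gamma .
\]

\begin{Definition}[See \cite{Caputo,NT1}]
Let $x$ be continuous, with $k*(x-x(0))$ absolutely continuous. Its distributed-order Caputo derivative is $\mathbb D^\psi x=\frac{d}{dt}\,k*(x-x(0))$. For Lipschitz $x$, this equals $\int_0^1\psi(\gamma)D^\gamma x\,d\gamma$.
\end{Definition}

\begin{Lemma}[See {\cite[Chapter 5, Theorem 5.4]{GLS}}]
If a kernel $k$ is locally integrable, completely monotone and unbounded at $0$, then there is a locally integrable, completely monotone $\ell$ with $k*\ell=1$ on $(0,\infty)$.
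\end{Lemma}

This applies to our $k$, and $\ell$ is positive and nonincreasing. Hence $\mathbb D^\psi x=g$ means $x=x(0)+Gg$, where $Gg=\ell*g$. Since $k(r)\int_0^r\ell\le1$, for every $b\in(0,\beta)$ we have
\begin{equation}\label{ell}
\int_0^r\ell\le C_b\,r^b,\qquad 0<r\le T.
\end{equation}

\begin{Definition}[Compare \cite{US,KSSV}]
A \emph{step order} is a function $\alpha:(0,T]\to(0,1)$ that is constant on each interval $(t_{i-1},t_i]$ of a finite partition. A continuous $x$ solves $D^{\alpha(\cdot)}x=g$ if, on each $[t_{i-1},t_i]$, the function $k_{\alpha(t_i)}*(x-x(0))$ is absolutely continuous with derivative $g$.
\end{Definition}

For Lipschitz $x$ this says $\int_0^tk_{\alpha(t)}(t-s)x'(s)\,ds=g(t)$. In particular, the memory is kept when the order switches.

Our test functions rely on the following sign rule. If $0\le\chi\in C_c^\infty(0,\infty)$ and $a,\gamma\in(0,1)$, then
\begin{equation}\label{sign}
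\begin{aligned}
D^\gamma I^a\chi(t)&=I^{a-\gamma}\chi(t)\ge0 &&\text{if }\gamma\le a,\\
D^\gamma I^a\chi(t)&=-\int_0^t\pi_{\gamma-a}(t-s)\chi(s)\,ds\le0
&&\text{if }\gamma>a,\ t\notin\operatorname{supp}\chi .
\end{aligned}
\end{equation}
Both lines follow from $D^\gamma I^a\chi=I^{1+a-\gamma}\chi'$ by integration by parts.

\section{Main Results}\label{sec:main}

Our model problem is the following instance of the basic problem of \cite{NT1}, with real, piecewise continuous controls:
\begin{equation}\tag{LQ}\label{LQ}
\int_0^T\bigl(x(t)-u(t)^2\bigr)dt\longrightarrow\max,\qquad
\mathbb D^\psi x=u,\quad x(0)=0 .
\end{equation}
The functional equals $\int_0^T(\lambda u-u^2)$, where $\lambda(t)=\int_0^{T-t}\ell$ is the adjoint variable. The optimal value is therefore the finite number $\frac14\int_0^T\lambda^2$. We denote by $V_\alpha$ the supremum obtained when $\mathbb D^\psi$ is replaced by $D^{\alpha(\cdot)}$.

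Let $G_\alpha g$ be the solution of $D^{\alpha(\cdot)}y=g$, $y(0)=0$, which is constructed in Lemma~\ref{lem:green}. We measure the accuracy of $\alpha$ on unit steps:
\[
e(\alpha)=\sup_{0\le\tau<T}\bigl\|G_\alpha\one_{(\tau,T]}-G\one_{(\tau,T]}\bigr\|,
\qquad
\mathcal A(\eps)=\{\text{step orders }\alpha:\ e(\alpha)\le\eps\}.
\]
By \eqref{ell}, every interval $J\subset[0,T]$ and every $b\in(0,\beta)$ satisfy
\begin{equation}\label{pulse}
\|G_\alpha\one_J\|\le C_b|J|^b+2e(\alpha).
\end{equation}
The sets $\mathcal A(\eps)$ are nonempty for all $\eps>0$ (see Remark~\ref{rem:nonempty}).

\subsection{Sensitivity analysis for step orders}

Inputs $g$ and responses $G_\alpha g$ are extended by zero to negative times, and $\alpha$ is extended by its first value. The extended response solves the same equation started at any earlier time, so $\tau$ may be negative in what follows.

\begin{Lemma}[Green function]\label{lem:green}
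For bounded measurable $g$, the solution $y=G_\alpha g$ exists and is unique. It has the form $y(t)=\int_0^tw(t,s)g(s)\,ds$ with $w\ge0$. For $\tau<t\le T$,
\begin{gather}
\int_\tau^tw(t,s)\,k_{\alpha(s)}(s-\tau)\,ds=1,\label{flux}\\
y(t)=\int_\tau^tw(t,s)g(s)\,ds+\int_{-\infty}^\tau P(t,\tau,\sigma)\,y(\sigma)\,d\sigma,\label{exit}
\end{gather}
where $P(t,\tau,\sigma)=\int_\tau^tw(t,s)\pi_{\alpha(s)}(s-\sigma)\,ds$. As a function of $\sigma$, $P$ is a nondecreasing probability density on $(-\infty,\tau)$.
\end{Lemma}

\begin{proof}
Let $\alpha=\gamma$ on $(t_{i-1},t_i]$, and suppose $y$ is known and continuous up to $t_{i-1}$. Since
\[
k_\gamma(t_{i-1}-\sigma)-k_\gamma(t-\sigma)=\int_{t_{i-1}}^t\pi_\gamma(s-\sigma)\,ds,
\]
the equation on this interval is an Abel equation. Its only integrable solution is
\begin{equation}\label{rec}
y(t)=\int_{t_{i-1}}^t\frac{(t-s)^{\gamma-1}}{\Gamma(\gamma)}
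\Bigl[g(s)+\int_{-\infty}^{t_{i-1}}\pi_\gamma(s-\sigma)y(\sigma)\,d\sigma\Bigr]ds .
\end{equation}
The past of $y$ enters through a nonnegative kernel of mass $k_{1-\gamma}*k_\gamma=1$, which concentrates at $t_{i-1}$ as $t\downarrow t_{i-1}$. So $y$ is continuous. Induction and Tonelli's theorem give $w$. They also show that the recursion \eqref{rec} is solved by $y=\int wg$ for every measurable $g\ge0$, bounded or not.

By uniqueness we may add $\tau$ to the partition. The function $\one_{(\tau,T]}$ satisfies \eqref{rec} with input $k_{\alpha(s)}(s-\tau)\one_{\{s>\tau\}}$, because the bracket is then $k_\gamma(s-t_{i-1})$ for $t_{i-1}\ge\tau$. This proves \eqref{flux}.

If $g\ge0$ vanishes after $\tau$, then $y\one_{(\tau,T]}$ satisfies \eqref{rec} with input $\one_{\{s>\tau\}}\int_{-\infty}^\tau\pi_{\alpha(s)}(s-\sigma)y(\sigma)\,d\sigma$. By linearity, \eqref{exit} follows. Finally, $P$ has mass one by \eqref{flux}, and it is nondecreasing because each $\pi_\gamma$ is decreasing.
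\end{proof}

By uniqueness, $\varphi=G_\alpha D^{\alpha(\cdot)}\varphi$ for Lipschitz $\varphi$ vanishing at the initial time. Thus \eqref{exit} applies to such test functions.

\begin{Lemma}[Estimates independent of the switchings]\label{lem:est}
Let $\alpha$ be a step order, $J$ an interval and $\gamma\in(0,1)$.
\begin{itemize}
\item[(a)] $\|G_\alpha[g\one_J]\|\le2\|G_\alpha g\|$.
\item[(b)] $\|G_\alpha1\|\le1+T$. If $|J|\le1$, then $\|G_\alpha\one_{J\cap\{\alpha\ge\gamma\}}\|\le2|J|^\gamma$.
\item[(c)] If $J=(\tau,t]\subset[0,T]$, $|J|\le1$ and $S=\{\alpha\le\gamma\}$, then
\[
G_\alpha\one_{S\cap J}(t)\ge\tfrac\gamma2\,|J|^{\gamma-1}|S\cap J|.
\]
\item[(d)] If $\kappa\le\alpha\le1-\kappa$ and $r\le t-\tau\le3r$, then $P(t,\tau,\sigma)\ge c_0/r$ for $\tau-r<\sigma<\tau$, where $c_0=\kappa^2/16$.
\end{itemize}
\end{Lemma}

\begin{proof}
(a) The function $G_\alpha[g\one_{[0,\tau]}]$ equals $G_\alpha g$ up to time $\tau$. Afterwards it is an average of those values, by \eqref{exit}. Subtract two such functions.

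(b) For the test function $(\cdot-\tau)^+$, formula \eqref{exit} gives
\begin{equation}\label{ramp}
\int_\tau^tw(t,s)\frac{(s-\tau)^{1-\alpha(s)}}{\Gamma(2-\alpha(s))}\,ds=t-\tau .
\end{equation}
Divide \eqref{ramp} by $r>0$ and add \eqref{flux}. With $\xi=(s-\tau)/r$ and $a=\alpha(s)$, the factor multiplying $w$ is $r^{-a}\xi^{-a}(1-a+\xi)/\Gamma(2-a)$. This is at least $r^{-a}$, since $\xi^a\le1-a+a\xi$. Hence
\[
\int_\tau^tw(t,s)\,r^{-\alpha(s)}ds\le1+(t-\tau)/r .
\]
The choice $r=1$ gives the first bound. The choice $r=|J|$ gives the second for $t\in J$, and \eqref{exit} extends it to later times.

(c) Take a smooth $0\le\chi\le1$ with support in the interior of $S\cap J$. By \eqref{sign}, $D^{\alpha(\cdot)}I^\gamma\chi\le2\cdot\one_{S\cap J}$ on $[0,t]$. Therefore
\[
2G_\alpha\one_{S\cap J}(t)\ge I^\gamma\chi(t)\ge\gamma|J|^{\gamma-1}\textstyle\int\chi .
\]
Let $\chi$ increase to $\one_{S\cap J}$ almost everywhere.

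(d) For $s\in(\tau,t)$ we have $s-\tau\le s-\sigma\le4r$. So
\[
\pi_{\alpha(s)}(s-\sigma)\ge\frac{\kappa^2}{16r^2}\,
\frac{(s-\tau)^{1-\alpha(s)}}{\Gamma(2-\alpha(s))},
\]
and \eqref{ramp} gives the claim.
\end{proof}

The adjoint variable for the order $\alpha$ is $\lambda_\alpha(s)=\int_s^Tw(t,s)\,dt$. It satisfies $\int_0^TG_\alpha u=\int_0^T\lambda_\alpha u$. Consequently,
\begin{equation}\label{value}
\|\lambda_\alpha\|_1\le T(1+T),\qquad V_\alpha=\frac14\int_0^T\lambda_\alpha^2\in(0,\infty].
\end{equation}
The next lemma bounds $\lambda_\alpha(s)$ in terms of how quickly the order rises after $s$.

\begin{Lemma}[Bound on the adjoint variable]\label{lem:adj}
Let $s$ be a Lebesgue point of $\lambda_\alpha$, let $0<R_0\le\dots\le R_n=T$, and let $a_0,\dots,a_n\in[\kappa,1)$ with $\kappa>0$. Suppose that, within $[0,T]$, $\alpha=a_0$ on $(s,s+R_0]$ and $\alpha\le a_i$ on $(s,s+R_i]$. Then
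\[
\lambda_\alpha(s)\le2(5/\kappa)^{n+1}R_0^{a_0}\prod_{i=1}^n(R_i/R_{i-1})^{a_i}.
\]
\end{Lemma}

\begin{proof}
Let $y=G_\alpha\one_{(s,s+\rho]}$ with $\rho$ small. Say that $(R,M)$ is \emph{good} if some nonincreasing $\bar y\ge0$ on $(s,s+R]$, of integral at most $M$, majorizes $y$ wherever both are defined. The pair $(\rho,2\rho^{1+a_0})$ is good by Lemma~\ref{lem:est}(b).

Suppose $(R,M)$ is good, $\rho\le R\le R'$, and $\alpha\le a$ on $(s,s+R']$, with $a\in[\kappa,1)$. Let $s+R<t\le\min\{s+R',T\}$ and $P=P(t,s+R,\cdot)$. Take a smooth probability density $\chi$ supported in $(s,s+R/2)$. By \eqref{sign} and \eqref{exit},
\[
\frac{2(t-s)^{a-1}}{\Gamma(a)}\ge I^a\chi(t)\ge\int P\,I^a\chi
\ge\frac{R^{a-1}}{\Gamma(a)}\int_{s+R/2}^{s+R}P .
\]
As $P$ is nondecreasing, $\int_s^{s+R}P\le4((t-s)/R)^{a-1}$. Chebyshev's integral inequality for oppositely monotone functions now gives
\[
y(t)\le\int_s^{s+R}P\,\bar y\le\frac{4M}{R}\Bigl(\frac{t-s}{R}\Bigr)^{a-1}.
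\]
Adding the right-hand side to $\bar y\one_{(s,s+R]}$, we see that $\bigl(R',(5/\kappa)(R'/R)^aM\bigr)$ is good.

Apply this step along $\rho,R_0,\dots,R_n$. It bounds $\int_0^Ty=\int_s^{s+\rho}\lambda_\alpha$ by $\rho$ times the stated quantity. Let $\rho\to0$.
\end{proof}

For $F\in C([0,T]\times[0,1])$, write $\bar F(t)=\int_0^1F(t,\gamma)\psi(\gamma)\,d\gamma$.

\begin{Lemma}[Recovery of the weight]\label{lem:weight}
If $e(\alpha_n)\to0$, then for every such $F$ and every interval $J$,
\[
G_{\alpha_n}\bigl[\one_JF(\cdot,\alpha_n(\cdot))\bigr]\longrightarrow G[\one_J\bar F]\quad\text{uniformly}.
\]
\end{Lemma}

\begin{proof}
By Lemma~\ref{lem:est}(b), $G_{\alpha_n}g\to Gg$ uniformly for every uniform limit $g$ of step functions. Let $\mathcal M$ be the set of $F$ with $\|G_{\alpha_n}[F(\cdot,\alpha_n)-\bar F]\|\to0$. By Lemma~\ref{lem:est}(a), it suffices to show that every $F$ lies in $\mathcal M$. By parts (a) and (b), $\mathcal M$ is a closed subspace, stable under multiplication by continuous functions of $t$.

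For $q\in C[0,T]$, put $\varphi=I^2q$ and $F_q(t,\gamma)=D^\gamma\varphi(t)=I^{2-\gamma}q(t)$. Then $G_{\alpha_n}F_q(\cdot,\alpha_n)=\varphi=G\bar F_q$, so $F_q\in\mathcal M$.

For fixed $t>0$, the functions $F_q(t,\cdot)$ are dense in $C[0,1]$. Indeed, a signed measure $\varsigma$ annihilating them satisfies $\int r^{1-\gamma}\Gamma(2-\gamma)^{-1}d\varsigma(\gamma)=0$ for $0<r<t$. This expression is entire in $\ln r$. Hence all moments of $\varsigma/\Gamma(2-\gamma)$ vanish, and $\varsigma=0$.

A partition of unity in $t$ shows that $\mathcal M$ contains every $F$ that vanishes near $t=0$. Estimate \eqref{pulse} removes this restriction.
\end{proof}

In particular, if an open interval $O$ meets $\operatorname{supp}\psi$, there is $c_O>0$ such that
\begin{equation}\label{mass}
\int_{\{\alpha\in O\}}\lambda_\alpha\ge c_O\qquad\text{whenever $e(\alpha)$ is small enough.}
\end{equation}
To see this, take $F=F(\gamma)$ with $0\le F\le\one_O$ and $\bar F>0$, and integrate over $[0,T]$.

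\subsection{Necessary condition for accuracy}

By \eqref{mass}, the low orders carry a fixed share of the adjoint variable. We now show that they must do so in very little time.

\begin{Theorem}[Time spent at low orders]\label{thm:time}
Let $0<\gamma<\beta$ and $\zeta>0$. There is a constant $C$ such that
\[
|\{\alpha\le\gamma\}|\le C\eps^{\ln(\beta/\gamma)-\zeta}
\qquad\text{for all }\eps\in(0,1)\text{ and all }\alpha\in\mathcal A(\eps).
\]
\end{Theorem}

\begin{proof}
We may assume that $\eps$ is small. Intervals are understood to be intersected with $[0,T]$.

\emph{Step 1: passing from one scale to the next.} Let $y=G_\alpha g$ with $g\ge0$, and suppose $y\ge m\ge0$ on $[s,s+r]$, where $s\ge0$ and $r\le1$. We claim that, for $a\in(0,1)$, $N>1$ and $J=[s,s+Nr]$,
\begin{equation}\label{step}
y\ge m\Bigl(\frac a4N^{a-1}-r^{-a}\|G_\alpha\one_J\|\Bigr)\quad\text{on }J.
\end{equation}
Only points $t>s+r$ need a proof. Fix a smooth probability density $\chi\le2$ supported in $(0,1)$, and let $\varphi(t)=(I^a\chi)((t-s)/r)$. Since $I^{a'}\chi\le4$ for all $a'\in[0,1]$, we have $\varphi\le4$. For the same reason, \eqref{sign} gives $D^{\alpha(\cdot)}\varphi\le4r^{-a}$ after $s+r$. Thus, with $P=P(t,s+r,\cdot)$, formula \eqref{exit} yields
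\[
aN^{a-1}\le\varphi(t)\le4\int_s^{s+r}P+4r^{-a}\|G_\alpha\one_J\| .
\]
As $y(t)\ge m\int_s^{s+r}P$, the claim follows.

\emph{Step 2: iteration.} Fix $b\in(\gamma,\beta)$ and $0<\delta<\gamma/6$. Put
\[
N=\eps^{-\delta^2},\qquad \xi_i=\frac1\gamma-i\delta^2,\qquad r_i=\eps^{\xi_i},\qquad
a_i=\min\Bigl\{b,\frac1{\xi_i}\Bigr\}-3\delta .
\]
Let $n$ be the first index with $\xi_n<\delta$. Then $\xi_n>0$, $r_{i+1}=Nr_i$ and $a_i\ge\gamma/2$. For $i<n$ and $|J|\le r_{i+1}$, estimate \eqref{pulse} gives
\[
r_i^{-a_i}\|G_\alpha\one_J\|\le C\eps^{\min\{b\xi_i,1\}-\delta^2-a_i\xi_i}
=C\eps^{3\delta\xi_i-\delta^2}\le CN^{-2}.
\]
For small $\eps$, the bracket in \eqref{step} is therefore at least $\frac{\gamma}{16}N^{a_i-1}$. After $n$ steps, the bound $y\ge m$ on $[s,s+r_0]$ implies
\begin{equation}\label{iter}
y\ge c\,m\,\frac{r_0}{r_n}\,\eps^{-\Sigma}\quad\text{on }[s,s+r_n],
\qquad \Sigma=\delta^2\sum_{i<n}a_i,
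\end{equation}
where $c>0$ does not depend on $\eps$ or $\alpha$. As $\delta\to0$,
\begin{equation}\label{log}
\Sigma\longrightarrow\int_0^{1/\gamma}\min\{b,1/\xi\}\,d\xi=1+\ln(b/\gamma).
\end{equation}

\emph{Step 3: counting.} Let $S=\{\alpha\le\gamma\}$. For $s=r_0,2r_0,\dots$ with $s+r_0\le T$, set
\[
S_s=S\cap(s-r_0,s],\qquad y_s=G_\alpha\one_{S\cap(s-r_0,s+r_0]} .
\]
Since $r_0^\gamma=\eps$, Lemma~\ref{lem:est}(c) gives $y_s\ge\gamma\eps|S_s|/(4r_0)$ on $[s,s+r_0]$. By \eqref{iter},
\[
y_s\ge c\,\eps^{1-\Sigma}|S_s|/r_n\quad\text{on }[s,s+r_n].
\]
Each of these intervals contains one of the points $T,T-r_n,T-2r_n,\dots$. At most $(1+T)/r_n$ such points lie in $[0,T]$, and at each of them $\sum_sy_s\le2(1+T)$. Summing over these points, we obtain
\[
|S|\le2r_0+\sum_s|S_s|\le2\eps^{1/\gamma}+C\eps^{\Sigma-1}.
\]
Now $1/\gamma>\ln(\beta/\gamma)$. By \eqref{log}, it remains to take $b$ close to $\beta$ and $\delta$ small.
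\end{proof}

\begin{Corollary}[Blow-up of the optimal value]\label{cor:blow}
Let $\rho<\ln(\beta/\beta_0)$, the right-hand side being $+\infty$ if $\beta_0=0$. For all small $\eps$, every $\alpha\in\mathcal A(\eps)$ satisfies $V_\alpha\ge\eps^{-\rho}$.
\end{Corollary}

\begin{proof}
Choose $\gamma\in(\beta_0,\beta)$ with $\ln(\beta/\gamma)>\rho$. By \eqref{value}, \eqref{mass} and the Cauchy--Schwarz inequality, $V_\alpha\ge c/|\{\alpha\le\gamma\}|$ with $c>0$. Apply Theorem~\ref{thm:time}.
\end{proof}

\begin{Example}
The example in \cite{NT1} uses the identity $\mathbb D^\psi t^2=t(t-1)/\ln t$, which holds for $\psi(\gamma)=\Gamma(3-\gamma)/2$. Normalize this weight. Here $\beta_0=0$ and $\beta=1$. Accurate step orders thus tend to $1$ in measure, and $V_\alpha$ grows faster than every power of $1/\eps$.
\end{Example}

\subsection{Sharpness of the exponents}

By Lemma~\ref{lem:adj}, the adjoint variable stays moderate if the order climbs back from low values gradually. We arrange this by placing each short period of low order inside a longer period of slightly higher order.

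\begin{Theorem}[Exact exponents]\label{thm:sharp}
Suppose that $\operatorname{supp}\psi=[\beta_0,\beta]\subset(0,1)$. Then, as $\eps\to0$,
\[
\inf_{\alpha\in\mathcal A(\eps)}V_\alpha=\eps^{-\ln(\beta/\beta_0)+o(1)},
\]
and, for each $\gamma\in(\beta_0,\beta)$,
\[
\sup_{\alpha\in\mathcal A(\eps)}|\{\alpha\le\gamma\}|=\eps^{\ln(\beta/\gamma)+o(1)} .
\]
\end{Theorem}

\begin{proof}
In view of Theorem~\ref{thm:time} and Corollary~\ref{cor:blow}, we only have to construct suitable orders. Fix an integer $K\ge6$, put $\eta=(\beta-\beta_0)/(2K)$ and $b=\beta-2\eta$, and let $\theta>0$ be small. Constants $C$ may depend on $\psi$, $T$ and $K$, but not on $\theta$. The constants in $O(\eta)$ depend only on $\beta_0$ and $\beta$. All orders will lie in $[\beta_0,\beta]$, so Lemma~\ref{lem:est}(d) holds with a fixed $c_0$.

\emph{Step 1: discretizing the weight.} Let $\mu=\psi\,d\gamma$. Cut $[\beta_0,\beta]$ into $2K$ consecutive closed bands of length $\eta$. Each has positive mass. Take either the $K$ odd bands or the $K$ even ones, and choose one point in each, $\gamma_1<\dots<\gamma_K$. Let $p_i$ be proportional to the mass of the band of $\gamma_i$, with $\sum p_i=1$. We call the measure $\sum_ip_i\delta_{\gamma_i}$ a \emph{ladder}. There is $p_*>0$ such that every ladder satisfies
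\[
\eta\le\gamma_{i+1}-\gamma_i\le3\eta,\qquad\gamma_K\ge b,\qquad p_i\ge p_* .
\]
The measure $\mu$ is an average of ladders: choose the parity according to its total mass, and each $\gamma_i$ according to the normalized restriction of $\mu$ to its band.

Let $m=\lceil\ln^2\theta\rceil$. The vectors of the first $m$ moments of ladders form a compact subset of $\mathbb R^m$. By Carath\'eodory's theorem, some convex combination $\tilde\mu=\sum_{\nu=0}^m\omega_\nu\mu_\nu$ of ladders has the same moments as $\mu$ up to order $m$. We write $\gamma_{\nu,i}$ and $p_{\nu,i}$ for the data of $\mu_\nu$, and drop $\nu$ when it is fixed.

\emph{Step 2: the feedback rule.} Let $h$ and $r_{\nu,i}$ be the largest numbers of the form $T2^{-j}$ not exceeding $\theta^{1/\beta}$ and $\theta^{1/\gamma_{\nu,i}}$, respectively. For small $\theta$ we have $4r_i\le r_{i+1}$ and $r_K\le h$.

Every instant will receive a label $(\nu,i)$, and there we put $\alpha=\gamma_{\nu,i}$. Let $E_{\nu,i}$ be the set with that label, and let $E_\nu=\bigcup_iE_{\nu,i}$. Define the counters
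\[
z_\nu=G_\alpha[\one_{E_\nu}-\omega_\nu],\qquad
z_{\nu,i}=G_\alpha\Bigl[\frac{\one_{E_{\nu,i}}}{p_{\nu,i}}-\frac{\one_{E_{\nu,i+1}}}{p_{\nu,i+1}}\Bigr]\quad(1\le i<K).
\]
For a cell $J=(\tau,\tau+r]$, put $J^-=(\tau-2r,\tau-r]$. Labels are assigned from left to right.
\begin{itemize}
\item Cut $(0,T]$ into cells of length $h$. Give each cell $J$ to an index $\nu$ with $\int_{J^-}z_\nu\le0$. Such an index exists because $\sum_\nu z_\nu=0$. Tile $J$ with $K$-blocks of the ladder $\mu_\nu$.
\item A $1$-block is a cell of length $r_1$, labelled $(\nu,1)$.
\item An $(i+1)$-block is a cell of length $r_{i+1}$. Its second half is labelled $(\nu,i+1)$. Its first half is cut into cells $J$ of length $r_i$. Such a cell becomes an $i$-block if $\int_{J^-}z_{\nu,i}\le0$. Otherwise it is \emph{rejected} and labelled $(\nu,i+1)$.
\end{itemize}
Each decision depends only on earlier labels, so this defines a step order.

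\emph{Step 3: the counters stay small.} Fix $\nu$, and put $B=6\theta/p_*$ and $M=5B/c_0^2$. By Lemma~\ref{lem:est}(b),
\begin{equation}\label{B}
\|G_\alpha\one_{E_{\nu,j}\cap J}\|/p_j\le B\qquad\text{if }|J|\le3r_j .
\end{equation}
We claim that $|z_{\nu,i}|<M$ for all $i$. If not, let $t$ be the first time at which some $|z_{\nu,i}|$ equals $M$. Apply \eqref{exit} on an interval $(\tau,t]$ of constant label. It shows that $z_{\nu,i}(t)=M$ requires $t\in E_{\nu,i}$, and that $z_{\nu,i}(t)=-M$ requires $t\in E_{\nu,i+1}$.

In the first case $t$ lies in an $i$-block $J$, so $\int_{J^-}z_{\nu,i}\le0$. Use \eqref{exit} from the right endpoint of $J^-$. By Lemma~\ref{lem:est}(d), $P-(c_0/r_i)\one_{J^-}$ is nonnegative, and its mass is $1-c_0$. With \eqref{B} we get
\[
z_{\nu,i}(t)\le(1-c_0)M+B<M,
\]
a contradiction. The same argument with signs reversed shows that, up to time $t$,
\begin{equation}\label{rej}
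z_{\nu,i}\ge-(1-c_0)M-B\ge-M+\tfrac12c_0M
\end{equation}
on the rejected cells of length $r_i$ of this ladder.

It remains to exclude that $z_{\nu,i}(t)=-M$ with $t$ in the second half of an $(i+1)$-block. Let $Q$ be the first quarter of that block, and $S=\{\alpha\le\gamma_i\}$. Then $Q\setminus S$ is the union of the rejected cells of length $r_i$ in $Q$. For $j\le i$, telescope the counters $z_{\nu,j},\dots,z_{\nu,i}$. Lemma~\ref{lem:est}(a) on $[0,t]$ and \eqref{B} give
\[
G_\alpha\one_{E_{\nu,j}\cap Q}/p_j\le B+2KM\quad\text{on }[0,t].
\]
Hence $G_\alpha\one_{S\cap Q}\le C\theta$ on $[0,t]$. By Lemma~\ref{lem:est}(c), for small $\theta$,
\[
\frac{|S\cap Q|}{|Q|}\le C\theta|Q|^{-\gamma_i}\le C\theta^{1-\gamma_i/\gamma_{i+1}}\le C\theta^\eta\le\frac12 .
\]
Use \eqref{exit} from the right endpoint of $Q$. By Lemma~\ref{lem:est}(d), the set $Q\setminus S$ has $P$-mass at least $c_0/2$. So \eqref{B} and \eqref{rej} give
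\[
z_{\nu,i}(t)\ge-M+\tfrac14c_0^2M-B>-M .
\]
This contradiction proves the claim.

It follows that $\|G_\alpha[\one_{E_{\nu,i}}/p_i-\one_{E_\nu}]\|\le KM$ for all $i\le K$. An interval of length at most $2h$ meets at most three of the sets $E_\nu$. Taking $i=K$ and using Lemma~\ref{lem:est}(a) and (b), we find
\begin{equation}\label{cell}
\|G_\alpha\one_J\|\le B':=Ch^b\qquad\text{if }|J|\le2h .
\end{equation}
The input of $z_\nu$ is at most $1$, and it is nonpositive outside $E_\nu$. The argument of the first case, with \eqref{cell} in place of \eqref{B}, gives $z_\nu<2B'/c_0$. Since $\sum_\nu z_\nu=0$, we obtain $\|z_\nu\|\le Cmh^b$. Altogether, the functions $g_{\nu,i}=\one_{E_{\nu,i}}-\omega_\nu p_{\nu,i}$ satisfy
\begin{equation}\label{bal}
\sum_{\nu,i}\|G_\alpha g_{\nu,i}\|\le Cm^2h^b .
\end{equation}

\emph{Step 4: accuracy.} Fix $\tau\in[0,T)$. Let $g$ be smooth and nondecreasing, equal to $0$ before $\tau$ and to $1$ after $\tau+h$, with $|g''|\le Ch^{-2}$. By \eqref{ell} and \eqref{cell}, replacing $\one_{(\tau,T]}$ by $g$ changes both responses by at most $Ch^b$.

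Put $\varphi=Gg$ and $F(t,\gamma)=D^\gamma\varphi(t)=I^{2-\gamma}\varphi''(t)$. Then $\bar F=g$ and $\varphi=G_\alpha F(\cdot,\alpha)$, so
\begin{equation}\label{split}
Gg-G_\alpha g=\sum_{\nu,i}G_\alpha\bigl[F(\cdot,\gamma_{\nu,i})\,g_{\nu,i}\bigr]
+G_\alpha\Bigl[\int F(\cdot,\gamma)\,d(\tilde\mu-\mu)(\gamma)\Bigr].
\end{equation}
On the complex disc $|\gamma-\frac12|\le1$, the function $F(t,\cdot)$ is holomorphic and bounded by $Ch^{-2}$. On $[0,1]$ it therefore differs from its Taylor polynomial of degree $m$ by at most $Ch^{-2}2^{-m}$. Hence the last term of \eqref{split} has norm at most $C\theta$.

For the other terms, write $F(t,\gamma)=\int_0^t\partial_sF(s,\gamma)\,ds$. Lemma~\ref{lem:est}(a) gives
\[
\|G_\alpha[F(\cdot,\gamma)g_{\nu,i}]\|\le2\|\partial_tF(\cdot,\gamma)\|_1\,\|G_\alpha g_{\nu,i}\| .
\]
Extend $\ell$ by zero to negative times. By monotonicity and \eqref{ell}, $\|\ell-\ell(\cdot-r)\|_1\le C\min\{r,T\}^b$. The same bound holds for $\varphi'=\ell*g'$. Since $g''$ has integral zero and is supported in an interval of length $h$, it also gives $\|\varphi''\|_1\le Ch^{b-1}$. Now
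\[
\partial_tF(t,\gamma)=\int_0^\infty\bigl(\varphi'(t)-\varphi'(t-r)\bigr)\pi_\gamma(r)\,dr,
\]
so for $\gamma\in[\beta_0,\beta]$,
\[
\|\partial_tF(\cdot,\gamma)\|_1\le C\int_0^hh^{b-1}r^{-\gamma}dr
+C\int_h^\infty\min\{r,T\}^br^{-1-\gamma}dr\le Ch^{-2\eta}.
\]
Combining this with \eqref{bal} and \eqref{split}, we conclude that
\begin{equation}\label{acc}
e(\alpha)\le Cm^2h^{\beta-4\eta}\le C\theta^{1-5\eta/\beta}.
\end{equation}

\emph{Step 5: the adjoint variable.} All switchings lie on the grid of mesh $r_*=\min_\nu r_{\nu,1}\ge\frac12\theta^{1/\beta_0}$. Let $R(s)$ be the distance from $s$ to the next grid point on its right. Take $s\in E_{\nu,i}$ off the grid. For each $j$ with $i<j\le K$, the point $s$ lies in the first half of a $j$-block. Hence $\alpha\le\gamma_j$ on $(s,s+r_j/2]$.

Put $\gamma_{K+1}=\beta$. Apply Lemma~\ref{lem:adj} with the lengths $R(s),r_{i+1}/2,\dots,r_K/2,T$ and the orders $\gamma_i,\dots,\gamma_{K+1}$. For almost every such $s$,
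\[
\lambda_\alpha(s)\le CR(s)^{\gamma_i-\gamma_{i+1}}\prod_{j=i+1}^Kr_j^{\gamma_j-\gamma_{j+1}}
\le CR(s)^{-3\eta}\,\theta^{-\ln(\beta/\alpha(s))-O(\eta)} .
\]
The last inequality uses $(\gamma_{j+1}-\gamma_j)/\gamma_j\le(1+3\eta/\beta_0)\ln(\gamma_{j+1}/\gamma_j)$.

Let $q=1/(6\eta)>2$. Then $\|R^{-3\eta}\|_q\le Cr_*^{-3\eta}\le C\theta^{-O(\eta)}$. H\"older's inequality gives $\|v\|_2^2\le\|v\|_1^{(q-2)/(q-1)}\|v\|_q^{q/(q-1)}$. Applying it to $v=\lambda_\alpha\one_{\{\alpha\ge\gamma'\}}$ and using \eqref{value}, we obtain
\begin{equation}\label{L2}
\int_{\{\alpha\ge\gamma'\}}\lambda_\alpha^2\le C\theta^{-\ln(\beta/\gamma')-O(\eta)},
\qquad\beta_0\le\gamma'<\beta .
\end{equation}

Given a small $\eps$, choose $\theta$ so that the right-hand side of \eqref{acc} equals $\eps$. Then $\alpha\in\mathcal A(\eps)$, and \eqref{L2} with $\gamma'=\beta_0$ gives $V_\alpha\le C\eps^{-\ln(\beta/\beta_0)-O(\eta)}$. For $\beta_0<\gamma'<\gamma$, combine \eqref{L2} with \eqref{mass} for $O=(\gamma',\gamma)$. The Cauchy--Schwarz inequality gives $|\{\alpha\le\gamma\}|\ge c\,\eps^{\ln(\beta/\gamma')+O(\eta)}$. Since $K$ may be arbitrarily large and $\gamma'$ arbitrarily close to $\gamma$, the theorem follows.
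\end{proof}

\begin{Remark}\label{rem:nonempty}
Any weight $\psi$ is an $L^1$ limit of weights $\psi_n$ satisfying the hypothesis of Theorem~\ref{thm:sharp}. The Laplace transforms $1/\int_0^1\psi_n(\gamma)z^\gamma d\gamma$ of the kernels $\ell_n$ converge to that of $\ell$. By the continuity theorem, the increasing step responses $\int_0^t\ell_n$ converge pointwise to the continuous function $\int_0^t\ell$, hence uniformly on $[0,T]$. So \eqref{acc} implies that $\mathcal A(\eps)$ is nonempty for every $\psi$ and every $\eps>0$.
\end{Remark}

\begin{Example}
Let $\psi$ have support $[1/3,2/3]$. Whatever its shape, the smallest value that an $\eps$-accurate step order can assign to \eqref{LQ} is $\eps^{-\ln2+o(1)}$.
\end{Example}

\subsection{Limit problem for a compact control set}

When the controls are bounded, the values stay finite and we can identify their limit. Let $U$ be a nonempty compact subset of a Euclidean space. Let $L$ and $f$ be continuous on $[0,T]\times\mathbb R^d\times U$, with values in $\mathbb R$ and $\mathbb R^d$, and let $f$ be $\Lambda$-Lipschitz in $x$. Over piecewise continuous controls with values in $U$, consider
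\begin{equation}\tag{P}\label{P}
\int_0^TL(t,x(t),u(t))\,dt\longrightarrow\max,\qquad
\mathbb D^\psi x=f(t,x,u),\quad x(0)=x_0 .
\end{equation}
Denote by $x^u$ the trajectory of $u$, and by $W_\alpha$ the supremum in \eqref{P} when $\mathbb D^\psi$ is replaced by $D^{\alpha(\cdot)}$.

\begin{Theorem}[Steering becomes free]\label{thm:free}
Under these assumptions, every sequence of step orders with $e(\alpha_n)\to0$ satisfies
\[
\lim_{n\to\infty}W_{\alpha_n}=W^\sharp:=\sup_{v(\cdot)}\int_0^T\max_{u\in U}L(t,x^v(t),u)\,dt,
\]
where $v$ ranges over the piecewise continuous controls with values in $U$.
\end{Theorem}

\begin{proof}
Write $G_n=G_{\alpha_n}$. Let $H$ be $G$ or $G_n$, and cut $[0,T]$ into $N$ intervals $J$ with $\Lambda\|H\one_J\|\le1/2$. This is possible by \eqref{ell} and Lemma~\ref{lem:est}(b). By \eqref{pulse}, one value of $N$ serves for all $n$. Working through the intervals in turn, the contraction principle gives a unique trajectory for each control. The same induction shows that, for bounded $y\ge0$ and a constant $c\ge0$,
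\begin{equation}\label{gron}
y\le c+\Lambda Hy\quad\Longrightarrow\quad\|y\|\le2^Nc .
\end{equation}
In particular, all trajectories are uniformly bounded.

\emph{Lower bound.} For $0<\gamma<\beta$, Theorem~\ref{thm:time} gives $|\{\alpha_n\le\gamma\}|\to0$, and Lemma~\ref{lem:weight} gives
\[
\limsup_n\|G_n\one_{\{\alpha_n>\gamma\}}\|\le\|G1\|\int_\gamma^1\psi .
\]
So, if $\gamma_n\uparrow\beta$ slowly enough, the sets $S_n=\{\alpha_n\le\gamma_n\}$ satisfy $|S_n|\to0$ and $\|G_n\one_{S_n^c}\|\to0$.

Given controls $u$ and $v$, let $u_n=v$ on $S_n$ and $u_n=u$ elsewhere. Let $x_n$ be the trajectory of $u_n$ for the order $\alpha_n$. Then $G_nf(\cdot,x^v,u_n)\to Gf(\cdot,x^v,v)$ uniformly, and \eqref{gron} gives $x_n\to x^v$ uniformly. The rewards thus tend to $\int_0^TL(t,x^v,u)\,dt$. By uniform continuity, piecewise constant $u$ approach the pointwise maximum of $L$. Hence $\liminf W_{\alpha_n}\ge W^\sharp$.

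\emph{Upper bound.} Let $u_n$ be arbitrary controls, with trajectories $x_n=x_0+y_n$ for the orders $\alpha_n$. It suffices to show that every subsequence of $(x_n)$ has a uniform cluster point in the closure of $\{x^v\}$.

Let $0\le\tau<t$ and $t_n\to t$. By Lemma~\ref{lem:weight}, the densities in \eqref{exit} satisfy
\[
P_n(t_n,\tau,\sigma)\longrightarrow-\int_\tau^t\ell(t-s)k'(s-\sigma)\,ds\qquad(\sigma<\tau).
\]
The limit has mass $\ell*k=1$. By Scheff\'e's lemma, the convergence holds in $L^1(d\sigma)$. If also $t_n'\to t$, then \eqref{exit} and \eqref{pulse} give
\[
\limsup_n|y_n(t_n)-y_n(t_n')|\le C(t-\tau)^{\beta/2},
\]
and $\tau$ may be taken close to $t$. At $t=0$, \eqref{pulse} applies directly. So $(y_n)$ is equicontinuous, and along a subsequence $y_n\to y$ uniformly. Put $x=x_0+y$.

For $p\in\mathbb R^d$, let $H_p(s)=\max_{u\in U}p\cdot f(s,x(s),u)$. Passing to the limit in \eqref{exit}, we get
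\[
p\cdot y(t)\le\int_\tau^t\ell(t-s)\Bigl[H_p(s)-\int_0^\tau k'(s-\sigma)\,p\cdot y(\sigma)\,d\sigma\Bigr]ds .
\]
Multiply by $k(t'-t)$ and integrate over $t\in(\tau,t')$. With $Y=k*y$, the result is
\[
p\cdot\bigl(Y(t')-Y(\tau)\bigr)\le\int_\tau^{t'}H_p(s)\,ds .
\]
Thus $Y$ is Lipschitz, $y=GY'$, and $Y'(t)$ lies in the convex hull of $f(t,x(t),U)$ for almost every $t$.

We finish with the classical chattering argument. On each cell of a fine partition, the mean of $Y'$ is uniformly close to a convex combination of values $f(t,x(t),u)$, with $t$ frozen in the cell. Use these control values for the corresponding fractions of the cell. As the mesh tends to zero, this gives piecewise constant $v_i$ with $f(\cdot,x,v_i)\to Y'$ weakly$^*$ in $L^\infty$. Since $\ell$ is integrable on $[0,T]$, $Gf(\cdot,x,v_i)\to y$ uniformly. By \eqref{gron}, $x^{v_i}\to x$.
\end{proof}

\begin{Remark}
If $L$ does not depend on $u$, then $W^\sharp$ is the true value of \eqref{P}. If $L=L_0(t,x)-|u|^2$ and $0\in U$, then $W^\sharp$ is the value of \eqref{P} with the term $|u|^2$ deleted.
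\end{Remark}

\section{Conclusion}\label{sec:end}

A piecewise constant order can imitate the step responses of a distributed-order system as closely as desired. To do so, it must concentrate the effect of the control on a set of small measure, which an optimizer then exploits. We bounded the time spent at low orders for every continuous weight. For supports $[\beta_0,\beta]\subset(0,1)$, we found the exact exponent $\ln(\beta/\beta_0)$ of the resulting blow-up in \eqref{LQ}. For compact control sets and Lipschitz dynamics, we identified the limit of the optimal values.

We have not proved sharpness when the support has gaps or reaches $1$. When it reaches $0$, we only know that the growth exceeds every power of $1/\eps$. Finding the true rates in these cases, and treating continuously varying orders, are natural next problems.

\end{document}
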